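\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Restarted Bregman ADMM Recovers Gradient-Sparse Signals and Images\\ from a Nearly Optimal Number of Random Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence theorems for the nonconvex Bregman alternating direction method of multipliers (BADMM) produce a stationary point, which may be unrelated to the signal being sought. We prove that the method finds the signal itself. We consider entrywise $\ell_q$ thresholding of the discrete gradient, $0\le q\le1$, with a geometrically growing penalty, a large proximal weight, and a restart from the back-projection after every $O(\log n)$ iterations. From any starting point and a large enough initial threshold, the method converges linearly to every vector of length $n$ with at most $s$ jumps. This holds with high probability for $O(s\log^2n)$ exact Gaussian measurements of a signal and $O(s\log^3n)$ of an image. It also holds under a restricted isometry condition in the Haar basis, and recovery is stable under noise up to a factor $\sqrt{\log n}$. The Gaussian result extends to periodic elliptic difference operators of order $r$ in dimension $d\le2r$. For $q<1$, exact data and a small regularization parameter, a final stage with constant parameters converges to a strict local minimizer with the true jump set. In one dimension and for $q>0$, the global minimizers of the same model miss even a single spike unless the number of Gaussian measurements grows like a power of $n$.
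\end{abstract}

\section{Introduction}

A basic task in signal and image processing is to reconstruct $x^*\in\R^n$ from $m\ll n$ measurements $b=Dx^*+\varepsilon$, knowing that a finite difference $Ax^*$ has at most $s$ nonzero entries. A standard model is
\begin{align}\label{p1}
\min\ f(x)+\lambda\|y\|_q^q\quad \mathrm{s.t.}\ Ax=y,\qquad f(x):=\tfrac12\|Dx-b\|^2,
\end{align}
where $0\le q\le1$ and $\|y\|_0^0=\|y\|_0$ is the number of nonzero entries. When $A$ is the gradient, $q=1$ gives total variation (TV) regularization and $q<1$ its nonconvex versions \cite{cha}. Let
\[
L_\alpha(x,y,p):=f(x)+\lambda\|y\|_q^q+\langle p,Ax-y\rangle+\frac\alpha2\|Ax-y\|^2 .
\]
With the Bregman kernel $\frac{\mu_k}{2}\|x\|^2$, BADMM for \eqref{p1} reads
\begin{align}
y^{k+1}&\in\arg\min_y L_{\alpha_k}(x^k,y,p^k),\label{A1}\\
x^{k+1}&=\arg\min_x L_{\alpha_k}(x,y^{k+1},p^k)+\frac{\mu_k}{2}\|x-x^k\|^2,\label{A2}\\
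p^{k+1}&=p^k+\alpha_k(Ax^{k+1}-y^{k+1}).\label{A3}
\end{align}
Step \eqref{A1} acts entry by entry, and for $q=1/2$ it is half thresholding \cite{xc}. Step \eqref{A2} is a linear system.

Wang, Xu and Xu \cite{wxx} proved that bounded BADMM sequences converge to a stationary point when the objective is sub-analytic, $A$ has full row rank and the penalty is constant and large. Related theorems appear in \cite{lp,hlr,wyz,tp}. There are also local results \cite{xyl}, and error bounds under restricted strong convexity of the objective \cite{bs}. The experiment in \cite{wxx} suggests much more than stationarity: for Gaussian $D$, the one-dimensional difference matrix and $q=1/2$, the iterates come close to the true signal. Since \eqref{p1} can have many stationary points, the convergence theorems do not say whether ADMM can be relied on to do this.

Recovery guarantees are known for other methods. For images, exact convex TV minimization needs only $s$ times a power of $\log n$ measurements \cite{nw,kw,cx}. In one dimension, Cai and Xu \cite{cx} showed that it needs at least of order $\sqrt{sn}$ Gaussian measurements in the worst case, although $O(s\log^2n)$ suffice for a fixed signal with well separated jumps \cite{gms}. The greedy methods in \cite{gir} require a near-optimal projection onto $\{x:\|Ax\|_0\le s\}$. The closest work is that of Xu and Fan \cite{xf}, who attain $O(s\log(1+n/s))$ measurements on grids by using graph cuts to solve an approximate Potts problem at every step. Splitting methods with a geometrically growing penalty are common in practice \cite{wyyz,xlxj,swd}, but we know of no comparable guarantee for them.

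In this paper we give such a guarantee for \eqref{A1}--\eqref{A3}. Let $A$ be a difference operator of order $r$ on a $d$-dimensional grid with $n=N^d$ points. A \emph{run with threshold $\sigma$} consists of $J:=\lceil2\log_2N\rceil$ iterations, $k=0,\dots,J-1$, with $p^0=0$ and
\begin{align}\label{par}
\alpha_k=2^{(2-q)(r+d/2)k}\alpha_0,\qquad \mu_k=4^{-rk}\alpha_k,\qquad \lambda=\alpha_0(\sigma/\kappa_q)^{2-q},
\end{align}
where $\kappa_q:=\inf_{y>0}(y/2+y^{q-1})$. Given $\hat x^0$ and $\sigma_0>0$, the \emph{restarted BADMM} performs, for $\nu=0,1,\dots$, a run with
\begin{align}\label{res}
\sigma=\sigma_\nu:=2^{-\nu}\sigma_0,\qquad x^0=\hat x^\nu+D^\top(b-D\hat x^\nu),
\end{align}
and sets $\hat x^{\nu+1}:=x^J$. We take $\alpha_0$ so large that every $\mu_k$ exceeds a constant times $n^2$, and $\sigma_0\ge\sqrt n\|\hat x^0-x^*\|$.

Our results cover the gradient for $d=1,2$ and every periodic elliptic difference operator with $d\le 2r$. First, with exact data, $\hat x^\nu$ converges at the rate $2^{-\nu}$ to any $x^*$ with $\|Ax^*\|_0\le s$. No separation or minimum height of the jumps is needed. For Gaussian $D$ this holds with high probability once $m\ge Cs\log^2n$ if $d<2r$, and once $m\ge Cs\log^3n$ if $d=2r$. Second, for $d\le2$ a deterministic restricted isometry condition suffices, which covers variable-density Fourier sampling of images. Third, for $q<1$, exact data and small $\lambda$, one can finish with arbitrary constant $\alpha,\mu>0$ and converge linearly to a strict local minimizer within $O(\lambda)$ of $x^*$. In one dimension this point can be accurate while every global minimizer is wrong.

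The outer loop \eqref{res} follows iterative thresholding \cite{bd} and its use in \cite{xf}. The new part is the analysis of a run, which uses no descent property. We show that iteration $k$ acts as a thresholding step at the spatial scale $2^k$, and that the errors it makes are concentrated within distance $O(2^k)$ of at most $2s$ points. A link between nonlinear diffusion and wavelet shrinkage in a similar spirit was studied in \cite{ste}.

Section II collects estimates for difference operators and states our assumptions. Section III proves the recovery and convergence theorems. Section IV compares the method with global minimization on the example of \cite{wxx}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $1_e$ for a coordinate vector, and $1_Q$ for restriction to a set $Q$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$ and the stencil of $A$.

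\subsection{Thresholding}

\begin{lemma}\label{thr}
Let $t\in\R$, let $y$ minimize $\lambda|y|^q+\frac\alpha2(y-t)^2$, and put $\tau=\kappa_q(\lambda/\alpha)^{1/(2-q)}$. Then $|t-y|\le\tau$, and $y=0$ if $|t|<\tau$.
\end{lemma}

\begin{proof}
By scaling, $\tau=\inf_{z>0}(z/2+\frac\lambda\alpha z^{q-1})$. The objective at $z\ne0$ minus its value at $0$ is $\alpha|z|(|z|/2+\frac\lambda\alpha|z|^{q-1}-t\,\mathrm{sign}\,z)$. Hence $0$ is the only minimizer if $|t|<\tau$, and it is not a minimizer if $|t|>\tau$. If $|t-y|>\tau$, there is therefore a $z$ with $\lambda|z|^q+\frac\alpha2(y+z-t)^2<\frac\alpha2(y-t)^2$. Since $|y+z|^q\le|y|^q+|z|^q$, the point $y+z$ would be better than $y$.
\end{proof}

Put $\ell_k:=2^k$. Under \eqref{par}, the threshold at iteration $k$ and the ratio of successive penalties are
\[
\tau_k=\sigma\ell_k^{-r-d/2},\qquad \rho:=\alpha_k/\alpha_{k+1}\le1/2 .
\]

\subsection{Difference operators}

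Signals are indexed by $\Omega=\{1,\dots,N\}^d$, where $N\ge3$ and $n=N^d$.

\begin{assumption}\label{j1}
One of the following holds.
\begin{itemize}
\item[(a)] $d\in\{1,2\}$, $r=1$, and $A$ is the gradient with free boundary. Its rows are the forward differences along the edges of the grid $\Omega$.
\item[(b)] $(Ax)_i=\sum_{j\in\mathbb Z^d}a_jx_{i+j}$ with indices modulo $N$, for a fixed finitely supported stencil of real vectors $a_j$. The symbol $a(\xi)=\sum_ja_j\mathrm e^{\mathrm i j\cdot\xi}$ satisfies $c|\xi|^r\le|a(\xi)|\le C|\xi|^r$ on $[-\pi,\pi]^d$ for an integer $r\ge d/2$.
\end{itemize}
\end{assumption}

For $d=1$, case (a) is the difference matrix of \cite{wxx}. Case (b) includes differences of every order for $d=1$, and the discrete Laplacian and Hessian for $d\le4$. Full row rank is not required. We set $\iota=1$ if $d=2r$ and $\iota=0$ if $d<2r$.

Each row $e$ of $A$ has a \emph{location} in $\Omega$, namely the initial point of the edge in case (a) and the index $i$ in case (b). We let $\dist$ be the sup-distance on $\Omega$, taken periodically in case (b). A function $W$ on $\Omega$ acts by multiplication on signals and, through the locations, on vectors indexed by rows. A \emph{cell of level $k$} is the set of rows located in one cube $\ell_kj+\{1,\dots,\ell_k\}^d$, $j\in\mathbb Z^d$. It has at most $C\ell_k^d$ rows. Define
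\[
\Delta=A^\top A,\qquad R_k=(I+\ell_k^{2r}\Delta)^{-1},\qquad T_k=(I+\ell_k^{2r}AA^\top)^{-1}=I-\ell_k^{2r}AR_kA^\top .
\]
Then $T_kA=AR_k$. Since $\sum_k4^{rk}\omega/(1+4^{rk}\omega)^2$ is bounded for $\omega\ge0$, we have
\begin{align}\label{LP}
\sum_{k\ge0}\ell_k^{2r}\|AR_kv\|^2\le C\|v\|^2 .
\end{align}
Part (iv) of the next lemma is an estimate of Combes--Thomas type \cite{ct}.

\begin{lemma}\label{op}
Let Assumption \ref{j1} hold. There is $\theta\in(0,1]$, depending only on $d$ and the stencil, such that the following hold for all $k\ge0$.
\begin{itemize}
\item[(i)] $\|A\|\le C$, $\ker A$ consists of the constant vectors, and the nonzero eigenvalues of $\Delta$ are at least $cN^{-2r}$.
\item[(ii)] $\ell_k^{2r+d}\|R_kA^\top1_e\|^2\le C(\log n)^\iota$ for every row $e$.
\item[(iii)] If $F$ contains at most one row from each cell of level $k$, then $\ell_k^d\sum_{e\in F}(Av)_e^2\le C\|AR_k^{-1}v\|^2$ for all $v$.
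\item[(iv)] If $W>0$ and $|\log W(i)-\log W(j)|\le\theta\,\dist(i,j)/\ell_k$, then $\|WT_kh\|\le C\|Wh\|$ for all $h$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\ell=\ell_k$ and consider case (b) first. The eigenvalues of $\Delta$ are $|a(\xi)|^2$ with $\xi\in\frac{2\pi}N\mathbb Z^d\cap(-\pi,\pi]^d$, which gives (i).

By Parseval's identity, the left side of (ii) is at most
\[
\frac{C\ell^d}{n}\sum_{\xi\ne0}\min\{(\ell|\xi|)^{2r},(\ell|\xi|)^{-2r}\}.
\]
For each $t>0$, at most $Cnt^d$ nonzero frequencies satisfy $|\xi|\le t$. So the shell $2^j\le\ell|\xi|<2^{j+1}$ contributes at most $C2^{jd-2r|j|}$. Only $O(\log n)$ shells are nonempty, and (ii) follows.

For (iii), note that on $L$ consecutive integers one has $\max u^2\le2L^{-1}\sum u^2+2L\sum(\nabla u)^2$, where $\nabla$ is the forward difference. Applying this in each coordinate on a cube $Q$ of side $L$ gives
\[
\max_Qu^2\le2^dL^{-d}\sum_{I\subset\{1,\dots,d\}}L^{2|I|}\Big\|1_Q\prod_{i\in I}\nabla_i\,u\Big\|^2 .
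\]
Let $u$ be a component of $Av$, extended periodically, and let $L=\min(\ell,N)$. The cells correspond to disjoint cubes of side $L$ in $\{1,\dots,2N\}^d$. Summing over them, with $\hat v$ the unitary Fourier transform,
\[
\sum_{e\in F}(Av)_e^2\le C\sum_{\xi\neq0}L^{-d}(1+L|\xi|)^{2d}|a(\xi)|^2|\hat v(\xi)|^2 .
\]
If $\ell>N$, then $N|\xi|\ge1$ gives $N^{-d}(1+N|\xi|)^{2d}\le CN^d|\xi|^{2d}\le C\ell^{-d}(1+\ell|\xi|)^{2d}$. So we may replace $L$ by $\ell$. Finally $d\le2r$ gives $(1+\ell|\xi|)^{2d}\le C(1+\ell^{2r}|a(\xi)|^2)^2$, which proves (iii).

For (iv), regard $T_k$ as the convolution on $\mathbb Z^d$ with symbol
\[
I-\frac{\ell^{2r}a(\xi)a(-\xi)^\top}{1+\ell^{2r}a(-\xi)^\top a(\xi)} .
\]
The trigonometric polynomial $a$ vanishes to order $r$ at $0$. Hence, for $\xi\in[-\pi,\pi]^d$ and real $|\xi'|\le2\theta/\ell$,
\[
\ell^r|a(\xi+\mathrm i\xi')-a(\xi)|\le C\theta(1+\ell|\xi|)^{r-1}.
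\]
For small $\theta$, the denominator at $\xi+\mathrm i\xi'$ therefore has modulus at least $c(1+\ell|\xi|)^{2r}$, and the symbol is analytic and bounded by $C$ there. By a shift of contour, the convolution kernel decays exponentially, and the conjugate of $T_k$ by the weight $\exp(\xi'\cdot i)$ has norm at most $C$ on $\ell_2(\mathbb Z^d)$. Taking $\xi'$ along a coordinate axis gives $\|1_QT_k1_{Q+\ell j}\|\le C\mathrm e^{-2\theta|j|_\infty}$ for every cube $Q$ of side $\ell$ and every $j\in\mathbb Z^d$. Extending $h$ and $W$ periodically, we get
\[
\|1_QWT_kh\|\le C\sum_{j\in\mathbb Z^d}\mathrm e^{-\theta|j|_\infty}\|1_{Q+\ell j}Wh\| .
\]
Replace $Q$ by $Q+i$ and take the Euclidean norm over $i\in\Omega$. Since $\sum_{i\in\Omega}\|1_{Q+i}u\|^2=\ell^d\|1_\Omega u\|^2$ for periodic $u$, the triangle inequality gives (iv).

In case (a), extend signals to the torus of side $2N$ by even reflection. Extend vectors on edges oddly in the direction of the edge and evenly in the other direction, with value zero on edges that cross a mirror. These extensions multiply norms by $2^{d/2}$, and they intertwine $A$ and $A^\top$ with the periodic gradient and its transpose. The even extension of $W$ has the same Lipschitz bound, and reflection changes the weight of an edge by a factor at most $\mathrm e^\theta$. Thus (i)--(iv) follow from case (b).
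\end{proof}

\subsection{A linear recursion}

The following functions describe a run in which every $y^k$ is zero. For $\omega\in[0,\|A\|^2]$ write $R_k(\omega)=(1+\ell_k^{2r}\omega)^{-1}$. For $0\le j\le k$ define
\begin{align}\label{PQ}
P_{j,j-1}=0,\quad Q_{j,j}=1,\quad P_{j,k}=R_kQ_{j,k},\quad Q_{j,k+1}=(1+\rho)P_{j,k}-\rho P_{j,k-1}.
\end{align}
The same symbols denote these functions evaluated at $\Delta$.

\begin{lemma}\label{mult}
As functions of $\omega$, we have $|P_{j,k}|\le4R_k$ and $|Q_{0,k}|\le CR_k^2$. For $k>j$ we have $|Q_{j,k}|\le CR_k$.
\end{lemma}

\begin{proof}
Induction on $k$ gives $P_{j,k}-\rho P_{j,k-1}=1-\sum_{i=j}^k\ell_i^{2r}\omega P_{j,i}$, that is,
\[
P_{j,k}=R_k(1+\rho P_{j,k-1})-(1-R_k)\sum_{i=j}^{k-1}4^{r(i-k)}P_{j,i}.
\]
Since $\rho\le1/2$, a second induction gives $|P_{j,k}|\le2$. Hence $|Q_{j,k}|\le4$ and $|P_{j,k}|\le4R_k$. As $R_{k-1}\le4^rR_k$, the recursion yields $|Q_{j,k}|\le CR_k$ for $k>j$. Also $Q_{0,0}=1\le CR_0^2$, because $\omega$ is bounded. So $|P_{0,k}|\le CR_k^2$ for all $k$, and one more use of the recursion gives $|Q_{0,k}|\le CR_k^2$.
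\end{proof}

For $0\le k<J$ and a row $e$, put
\[
\chi_{k,e}:=\ell_k^{r+d/2}Q_{0,k}A^\top1_e .
\]
For $F$ as in Lemma \ref{op}(iii), that lemma and Lemma \ref{mult} give
\begin{align}\label{bes}
\sum_{e\in F}\langle\chi_{k,e},v\rangle^2\le C\ell_k^{2r}\|AR_k^{-1}Q_{0,k}v\|^2\le C\ell_k^{2r}\|AR_kv\|^2 .
\end{align}

\subsection{Basic assumption}

Fix an integer $1\le s\le n$. A \emph{selection} is a set of pairs $(k,e)$ with $0\le k<J$ which, for each $k$, uses at most one row from each cell of level $k$. For nonempty $Z\subset\Omega$ put $W_{Z,k}=\exp(\theta\,\dist(\cdot,Z)/\ell_k)$.

\begin{definition}
The set $\cV$ of \emph{test vectors} consists of
\begin{itemize}
\item the sums $\sum\beta_{k,e}\chi_{k,e}$ over a selection of at most $s$ pairs, with $\sum\beta_{k,e}^2\le1$;
\item the vectors of norm at most $1$ that are constant or have at most $s$ nonzero entries.
\end{itemize}
We write $\|w\|_*=\sup_{v\in\cV}\langle v,w\rangle$. The set $\cU$ of \emph{localized errors} consists of the vectors
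\begin{align}\label{U}
\sum_{k<J}\ell_k^rR_kA^\top h^k+v+v',
\end{align}
where $v$ is constant, $\|v\|\le1$, $\|v'\|\le n^{-1/2}$, and there is one set $Z$ with $1\le|Z|\le2s$ such that $\|W_{Z,k}h^k\|\le1$ for all $k$.
\end{definition}

Both sets are closed under multiplication by numbers in $[-1,1]$. Let $\rad$ denote the supremum of the norm over a set. Then
\begin{align}\label{rad}
\rad\,\cV\le C,\qquad \rad\,\cU\le C\sqrt{\log n},\qquad \|w\|\le\sqrt{2n/s}\,\|w\|_* .
\end{align}
The first two bounds follow by duality from \eqref{LP} and \eqref{bes}. The third follows by splitting the coordinates into $\lceil n/s\rceil$ groups.

\begin{assumption}\label{j2}
For a given $\delta>0$ and all $v\in\cV$, $u\in\cU$,
\[
\|Dv\|\le\|v\|+1,\qquad |\langle Dv,Du\rangle-\langle v,u\rangle|\le\delta .
\]
\end{assumption}

The first inequality implies $\|D\|^2\le4n$ and $\|D^\top\varepsilon\|_*\le C\|\varepsilon\|$. The second says that $\|(I-D^\top D)u\|_*\le\delta$ on $\cU$. We verify the assumption in Theorems \ref{T2} and \ref{T3}.

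\section{Convergence Analysis}

Throughout this section Assumption \ref{j1} holds, and any minimizer may be chosen in \eqref{A1}.

\subsection{The case of a growing penalty}

The main lemma says that a run turns an error which is small in $\|\cdot\|_*$, though possibly large in $\|\cdot\|$, into a localized error.

\begin{lemma}\label{run}
There are constants $C_0,C_1\ge1$ with the following property. Suppose that $\|Ax^*\|_0\le s$ and $\|D\|^2\le4n$. Consider a run with threshold $\sigma$ such that $\mu_k\ge C_1n^2$ for all $k<J$ and
\[
\|x^0-x^*\|_*\le\sigma\sqrt s/4,\qquad \|D^\top\varepsilon\|_*\le\sigma\sqrt s/4 .
\]
Then $x^J-x^*\in C_0\sigma\sqrt s\;\cU$.
\end{lemma}

\begin{proof}
Put $w=x^0-x^*$ and
\[
u^k=p^k/\alpha_k,\qquad t^k=Ax^k+u^k,\qquad c^k=t^k-y^{k+1},\qquad g^k=-\nabla f(x^{k+1})/\mu_k .
\]
By Lemma \ref{thr},
\begin{align}\label{clip}
|c^k_e|\le\tau_k\ \text{ for all }e,\qquad c^k_e=t^k_e\ \text{ if }|t_e^k|<\tau_k .
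\end{align}
The optimality condition for \eqref{A2} and the update \eqref{A3} give
\begin{align}\label{rec}
x^{k+1}=x^k+R_k(g^k-\ell_k^{2r}A^\top c^k),\qquad u^{k+1}=\rho(T_kc^k+AR_kg^k).
\end{align}

\emph{Step 1: the terms $g^k$ are small.} Let $\Gamma=\sum_{k<J}\|g^k\|$. By \eqref{rad}, both $\|w\|$ and $\|D^\top\varepsilon\|$ are at most $\sigma\sqrt n$. Since $\|\ell_k^{2r}R_kA^\top\|\le\ell_k^r$, \eqref{clip} and \eqref{rec} yield
\[
\max_{k\le J}\|x^k-x^*\|\le\|w\|+\Gamma+C\sqrt n\sum_k\ell_k^r\tau_k\le C\sigma\sqrt n+\Gamma .
\]
As $\nabla f(x)=D^\top D(x-x^*)-D^\top\varepsilon$, we get $\Gamma\le CJ(\sigma\sqrt n+\Gamma)/(C_1n)$. For large $C_1$ this implies
\begin{align}\label{Gam}
\Gamma\le\frac{C\sigma\log n}{C_1\sqrt n}\le\sigma .
\end{align}

\emph{Step 2: a linear comparison sequence.} Let $(\bar x^k,\bar u^k)$ start from $(w,0)$ and obey \eqref{rec} with the same $g^k$, but with $c^k$ replaced by $\bar t^k:=A\bar x^k+\bar u^k$. Put
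\[
\zeta^k=Q_{0,k}w+\sum_{j<k}Q_{j,k}g^j,\qquad \pi^k=R_k(\zeta^k+g^k)=P_{0,k}w+\sum_{j\le k}P_{j,k}g^j,\qquad \pi^{-1}=0 .
\]
Using $T_kA=AR_k$, $\ell_k^{2r}R_k\Delta=I-R_k$ and \eqref{PQ}, induction gives
\begin{align}\label{lin}
\bar t^k=A\zeta^k,\qquad \bar u^{k+1}=\rho A\pi^k,\qquad \bar x^{k+1}=\pi^k-\rho\pi^{k-1}.
\end{align}
By Lemma \ref{mult}, Lemma \ref{op}(ii) and \eqref{Gam}, after increasing $C_1$ we have
\begin{align}\label{coef}
\big|\ell_k^{r+d/2}\bar t^k_e-\langle\chi_{k,e},w\rangle\big|\le C\ell_k^{r+d/2}\|R_kA^\top1_e\|\,\Gamma\le\sigma/4 .
\end{align}

Call a cell of level $k<J$ \emph{bad} if $|\bar t^k_e|>\tau_k/2$ for one of its rows. In each bad cell choose a row that maximizes $|\bar t_e^k|$. The chosen pairs form a selection, and by \eqref{coef} each satisfies
\[
|\langle\chi_{k,e},w\rangle|\ge\tfrac12\ell_k^{r+d/2}|\bar t^k_e|>\sigma/4 .
\]
The sum of $\langle\chi_{k,e},w\rangle^2$ over at most $s$ chosen pairs is at most $\|w\|_*^2\le s\sigma^2/16$. Hence there are fewer than $s$ bad cells, counting all levels together. The same bound shows that the union $B_k$ of the bad cells of level $k$ satisfies
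\begin{align}\label{bad}
\|1_{B_k}\bar t^k\|\le C\sigma\sqrt s\,\ell_k^{-r}.
\end{align}
Let $Z$ consist of the locations of the chosen rows and of the nonzero entries of $Ax^*$. If there are none, let $Z$ be any single point. Then $1\le|Z|\le2s$. Write $W_k=W_{Z,k}$.

\emph{Step 3: the nonlinear part is concentrated near $Z$.} Put $h^k=c^k-\bar t^k$ and $z^k=t^k-Ax^*-\bar t^k$. Subtracting the two recursions gives $z^0=0$ and, for $k\ge1$,
\begin{align}\label{dif}
x^k-x^*-\bar x^k=-\sum_{j<k}\ell_j^{2r}R_jA^\top h^j,\qquad z^k=\rho T_{k-1}h^{k-1}-\sum_{j<k}(I-T_j)h^j .
\end{align}
Let $M\ge1$ be a constant to be chosen. At level $k$, call a row \emph{near} if it is located within distance $M\ell_k$ of $Z$, and \emph{far} otherwise.

There are at most $Cs(M\ell_k)^d$ near rows, and $W_k\le\mathrm e^{\theta M}$ on them. We have $|c^k_e|\le\tau_k$ everywhere and $|\bar t^k_e|\le\tau_k/2$ outside $B_k$. Together with \eqref{bad} this gives
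\begin{align}\label{near}
\|1_{\rm near}W_kh^k\|\le C_M\,\sigma\sqrt s\,\ell_k^{-r},
\end{align}
where $C_M$ also depends on $M$.

On a far row we have $(Ax^*)_e=0$ and $|\bar t^k_e|\le\tau_k/2$. If $|z^k_e|<\tau_k/2$, then $|t^k_e|<\tau_k$, so $h^k_e=z^k_e$ by \eqref{clip}. Otherwise $|h^k_e|\le3\tau_k/2\le3|z^k_e|$. Thus $|h^k_e|\le3|z^k_e|$ on all far rows. On these rows we also have, for $j<k$,
\[
W_k/W_j\le\mathrm e^{-\theta M(2^{k-j}-1)}\le\mathrm e^{-\theta M(k-j)} .
\]
By \eqref{dif} and Lemma \ref{op}(iv),
\begin{align}\label{far}
\|1_{\rm far}W_kh^k\|\le C\sum_{j<k}\mathrm e^{-\theta M(k-j)}\|W_jh^j\|,
\end{align}
with $C$ independent of $M$. Put $H_k=\ell_k^r\|W_kh^k\|$. Adding \eqref{near} and \eqref{far}, we obtain
\[
H_k\le C_M\sigma\sqrt s+C\sum_{j<k}(2^r\mathrm e^{-\theta M})^{k-j}H_j .
\]
Fix $M$ so that $C\sum_{i\ge1}(2^r\mathrm e^{-\theta M})^i\le1/2$. Then $H_k\le2C_M\sigma\sqrt s$ for all $k<J$, by induction.

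\emph{Step 4: the linear part dies out.} By \eqref{lin} and Lemma \ref{mult}, the projection of $\bar x^J$ on the constant vectors has norm at most $C(\|w\|_*+\Gamma)\le C\sigma\sqrt s$. Since $\ell_J\ge N^2$, Lemma \ref{op}(i) shows that $R_{J-1}$ and $R_{J-2}$ have norm at most $CN^{-2r}\le C/n$ on the orthogonal complement of the constants. So the rest of $\bar x^J$ has norm at most $C(\|w\|+\Gamma)/n\le C\sigma n^{-1/2}$. By \eqref{dif},
\[
x^J-x^*=\bar x^J-\sum_{k<J}\ell_k^rR_kA^\top(\ell_k^rh^k).
\]
The bounds on $H_k$ and $\bar x^J$ show that this vector lies in $C_0\sigma\sqrt s\;\cU$ for a constant $C_0$.
\end{proof}

\begin{theorem}\label{T1}
Let $0\le q\le1$. Let Assumption \ref{j1} hold, let Assumption \ref{j2} hold with $\delta=\delta_0:=1/(16C_0)$, and let $\mu_k\ge C_1n^2$ for $k<J$. Take any $x^*$ with $\|Ax^*\|_0\le s$, any noise $\varepsilon$, any $\hat x^0$, and any positive $\sigma_0\ge\sqrt n\|\hat x^0-x^*\|$. Then the restarted BADMM satisfies
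\begin{align}\label{main}
\|\hat x^\nu-x^*\|\le C\sqrt{s\log n}\;2^{-\nu}\sigma_0
\end{align}
for every $\nu$ with $\sigma_\nu\sqrt s\ge8\|D^\top\varepsilon\|_*$. In particular, if $\varepsilon=0$, then $\hat x^\nu$ converges linearly to $x^*$.
\end{theorem}

\begin{proof}
We show by induction that $\hat x^\nu-x^*\in2C_0\sigma_\nu\sqrt s\;\cU$ for these $\nu$. For $\nu=0$ this holds because $\cU$ contains the ball of radius $n^{-1/2}$. Suppose it holds for $\nu$. The starting point in \eqref{res} satisfies
\[
x^0-x^*=(I-D^\top D)(\hat x^\nu-x^*)+D^\top\varepsilon ,
\]
so that
\[
\|x^0-x^*\|_*\le2C_0\delta_0\sigma_\nu\sqrt s+\sigma_\nu\sqrt s/8=\sigma_\nu\sqrt s/4 .
\]
Lemma \ref{run} gives $\hat x^{\nu+1}-x^*\in C_0\sigma_\nu\sqrt s\;\cU=2C_0\sigma_{\nu+1}\sqrt s\;\cU$. Now \eqref{main} follows from \eqref{rad}.
\end{proof}

\begin{remark}
If $\|\varepsilon\|\le\eta$, then $8\|D^\top\varepsilon\|_*\le C\eta$. Starting with $\sigma_0\sqrt s\ge C\eta$ and stopping at the last $\nu$ with $\sigma_\nu\sqrt s\ge C\eta$ gives an error $O(\eta\sqrt{\log n})$.
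\end{remark}

\begin{remark}
The theorem also holds for the linearizing kernel $\frac{\mu_k}2\|x\|^2-f(x)$. The only change in the proof is that $g^k=-\nabla f(x^k)/\mu_k$. An iteration then costs one product with each of $D$ and $D^\top$, and $O(n\log n)$ further operations by a fast Fourier or cosine transform. For either kernel $\mu_k$ is large, so the data enter mainly through the back-projection in \eqref{res}.
\end{remark}

\subsection{The case that $D$ is Gaussian}

For a bounded set $\cT\subset\R^n$ let $\gamma(\cT)=\mathbb E\sup_{v\in\cT}|\langle G,v\rangle|$, where $G$ is a standard Gaussian vector. Gaussian concentration gives
\begin{align}\label{uni}
\gamma\Big(\bigcup_{i\le K}\cT_i\Big)\le\max_i\gamma(\cT_i)+C\sqrt{\log K}\,\max_i\rad\,\cT_i .
\end{align}
We also use the matrix deviation inequality \cite{lmpv}. If $D$ has independent $\mathcal N(0,1/m)$ entries and $t\ge0$, then with probability at least $1-2\mathrm e^{-t^2}$,
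\begin{align}\label{dev}
\sup_{v\in\cT}\big|\|Dv\|-\|v\|\big|\le Cm^{-1/2}\big(\gamma(\cT)+t\,\rad\,\cT\big).
\end{align}

\begin{theorem}\label{T2}
Let $D$ have independent $\mathcal N(0,1/m)$ entries, with
\[
m\ge Cs(\log n)^{2+\iota}.
\]
With probability at least $1-2\exp(-cm/\log n)$, Assumption \ref{j2} holds with $\delta=\delta_0$. On this event Theorem \ref{T1} applies to all $x^*$ with $\|Ax^*\|_0\le s$ at once.
\end{theorem}

\begin{proof}
The set $\cV$ is a union of at most $n^{Cs}$ sets, each of radius at most $C$ and each in a subspace of dimension at most $s$. By \eqref{uni}, $\gamma(\cV)\le C\sqrt{s\log n}$.

Let $\cU_Z$ be the set of vectors \eqref{U} for a fixed $Z$. Since $\sum_eW_{Z,k}(e)^{-2}\le Cs\ell_k^d$, Lemma \ref{op}(ii) gives
\begin{align*}
\gamma(\cU_Z)&\le2+\sum_{k<J}\mathbb E\|W_{Z,k}^{-1}\ell_k^rAR_kG\|\\
&\le2+\sum_{k<J}\Big(\sum_eW_{Z,k}(e)^{-2}\ell_k^{2r}\|R_kA^\top1_e\|^2\Big)^{1/2}\le C\sqrt s\,(\log n)^{1+\iota/2}.
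\end{align*}
There are at most $n^{2s}$ sets $Z$, so by \eqref{uni} and \eqref{rad} the same bound holds for $\gamma(\cU)$. Thus $\cT=\cV+(\log n)^{-1/2}\cU$ satisfies
\[
\rad\,\cT\le C,\qquad \gamma(\cT)^2\le Cs(\log n)^{1+\iota}.
\]
Apply \eqref{dev} with $t^2=cm/\log n$. For any prescribed constant $c'\in(0,1]$, suitable constants in the statement make its right side at most $c'/\sqrt{\log n}$. Since $\cV\subset\cT$, the first part of Assumption \ref{j2} follows. For $v\in\cV$ and $u\in\cU$, both vectors $v\pm u/\sqrt{\log n}$ lie in $\cT$. Polarization gives $|\langle Dv,Du\rangle-\langle v,u\rangle|\le Cc'$, which is at most $\delta_0$ for small $c'$.
\end{proof}

\subsection{The case that $D$ is a restricted isometry}

Let $d\le2$, let $N$ be a power of two, and let $\mathcal H$ be the orthonormal Haar transform associated with the dyadic cubes. As in \cite{nw}, we control Haar coefficients by the gradient.

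\begin{theorem}\label{T3}
Let $K=\lceil s\log^5n\rceil$. There is $c>0$ such that, if
\begin{align}\label{rip}
\big|\|Dv\|^2-\|v\|^2\big|\le\frac{c}{\sqrt{\log n}}\|v\|^2\quad\text{whenever }\|\mathcal Hv\|_0\le2K,
\end{align}
then Assumption \ref{j2} holds with $\delta=\delta_0$, and Theorem \ref{T1} applies.
\end{theorem}

\begin{proof}
Fix $k<J$ and write $\ell=\ell_k$. Let $v$ be either $\ell^rR_kA^\top h$ with $\|W_{Z,k}h\|\le1$, or $\chi_{k,e}$ with $Z$ the location of $e$. We claim that
\begin{align}\label{haar}
\|\mathcal Hv\|_1\le C\sqrt{|Z|}\,\log^2n .
\end{align}

First, $\|v\|+\ell^r\|Av\|\le C$. For the first type this is a spectral bound. For the second it follows from \eqref{bes} with $F=\{e\}$, tested on arbitrary vectors and on vectors of the form $\ell^rA^\top h'$. Since $\ell|\xi|\le1+(\ell|\xi|)^r$, the gradient satisfies $\ell\|\nabla v\|\le C$.

Next, $\|W_{Z,k}v\|\le n^C$. For the first type, write $R_kA^\top=A^\top T_k$ and use Lemma \ref{op}(iv) and the locality of $A$. For the second, $Q_{0,k}A^\top$ equals $A^\top$ times the operator obtained from \eqref{PQ} by putting $T_j$ in place of each $R_j$. This operator has weighted norm at most $C^k$, because $W_{Z,k}$ is admissible in Lemma \ref{op}(iv) at all levels $j\le k$.

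Consequently, for a large constant $C'$, the part of $v$ at distance more than $C'\ell\log n$ from $Z$ has $\ell_1$ norm at most $1/\ell$. The Cauchy--Schwarz inequality on the remaining points gives
\[
\|v\|_1+\ell\|\nabla v\|_1\le C\sqrt{|Z|}\,(\ell\log n)^{d/2}.
\]
A Haar wavelet on a cube of side $L$ has mean zero and modulus $L^{-d/2}$. By the $\ell_1$ Poincar\'e inequality on cubes, the coefficients of $v$ at side $L$ have $\ell_1$ norm at most
\[
CL^{-d/2}\min\{\|v\|_1,L\|\nabla v\|_1\}\le C\sqrt{|Z|}\,(\log n)^{d/2}\min\{(\ell/L)^{d/2},(L/\ell)^{1-d/2}\}.
\]
The last minimum is at most $1$, there are $\log_2N$ sides, and $v$ has mean zero. This proves \eqref{haar}.

A coordinate vector has Haar $\ell_1$ norm at most $C$. So \eqref{haar} gives $\|\mathcal Hv\|_1\le C\sqrt s\log^2n$ on $\cV$ and $\|\mathcal Hu\|_1\le C\sqrt s\log^3n$ on $\cU$. Split a vector $v$ into blocks of $K$ Haar coefficients, in order of decreasing modulus. The norms of the blocks sum to at most $\|v\|+\|\mathcal Hv\|_1/\sqrt K$. This is at most $C$ on $\cV$ and at most $C\sqrt{\log n}$ on $\cU$. For any two blocks $v',u'$, condition \eqref{rip} gives
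\[
|\langle Dv',Du'\rangle-\langle v',u'\rangle|\le c(\log n)^{-1/2}\|v'\|\|u'\| .
\]
Summing over pairs of blocks yields $\|Dv\|^2\le\|v\|^2+Cc$ and $|\langle Dv,Du\rangle-\langle v,u\rangle|\le Cc$ for $v\in\cV$ and $u\in\cU$. It remains to take $c$ small.
\end{proof}

\begin{remark}
Let $d=2$ and $N\ge256$. Draw $m$ Fourier frequencies $(j_1,j_2)$ independently, with probabilities proportional to $\min\{1,C/(j_1^2+j_2^2)\}$, and rescale each sampled row of the unitary Fourier matrix by the inverse square root of $m$ times its probability. Krahmer and Ward \cite[Theorems 5.2 and 6.2]{kw} show that, for $K\ge C\log n$ and $m\ge C\delta^{-2}K\log^3K\log^2n$, this matrix has restricted isometry constant at most $\delta$ at order $K$ in the Haar basis, with probability at least $1-n^{-c\log^3K}$. After separating real and imaginary parts, \eqref{rip} therefore holds with high probability for $m\ge Cs\log^{11}n$.
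\end{remark}

\subsection{The case of constant parameters}

We now return to convergence to a stationary point. Write $F_\lambda(x)=f(x)+\lambda\|Ax\|_q^q$. As in \cite{wxx}, a triple $(x,y,p)$ is stationary if $\nabla f(x)=-A^\top p$, $Ax=y$, and $p$ is a limiting subgradient of $\lambda\|\cdot\|_q^q$ at $y$. In this subsection constants may depend on $A,D,x^*,q,\alpha,\mu$, but not on $\lambda$. The proof uses the distance function familiar from convex ADMM \cite{hy}.

\begin{theorem}\label{T4}
In the setting of Theorem \ref{T1}, let $q<1$ and $\varepsilon=0$, and fix any $\alpha,\mu>0$. For all sufficiently small $\lambda>0$ the following hold.
\begin{itemize}
\item[(i)] $F_\lambda$ has a strict local minimizer $x_\lambda=x^*+O(\lambda)$ such that $Ax_\lambda$ and $Ax^*$ have the same support.
\item[(ii)] If $p^0=0$ and $\|x^0-x^*\|\le\lambda$, then \eqref{A1}--\eqref{A3} with the constant parameters $\alpha,\mu,\lambda$ converges linearly to a stationary point $(x_\lambda,Ax_\lambda,p_\lambda)$.
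\end{itemize}
By \eqref{main}, part (ii) applies to $x^0=\hat x^\nu$ for all large $\nu$.
\end{theorem}

\begin{proof}
Let $S$ be the support of $Ax^*$, and put $A_0=1_{S^c}A$ and $V=\ker A_0$. The matrix $D$ is injective on $V$, because by Theorem \ref{T1} two elements of $V$ with the same measurements are limits of the same sequence.

The function $\Psi(y)=\sum_{e\in S}|y_e|^q$ is smooth near $Ax^*$. By the implicit function theorem, the restriction of $f+\lambda\Psi\circ A$ to $V$ has a critical point $x_\lambda=x^*+O(\lambda)$. The vector $y_\lambda=Ax_\lambda$ has support $S$. The full gradient of $f+\lambda\Psi\circ A$ at $x_\lambda$ is $O(\lambda)$ and orthogonal to $V$. It therefore equals $-A^\top p'$ for some $p'=O(\lambda)$ in the range of $A_0$. Put $p_\lambda=\lambda\nabla\Psi(y_\lambda)+p'$. Then $(x_\lambda,y_\lambda,p_\lambda)$ is stationary, since the subdifferential of $|\cdot|^q$ at $0$ is $\R$.

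As $q<1$, for $x$ near $x_\lambda$ we have
\[
F_\lambda(x)\ge f(x)+\lambda\Psi(Ax)+\langle p',Ax\rangle+\|A_0x\|^2,
\]
with equality at $x_\lambda$. At $x_\lambda$ the right side has zero gradient and the positive definite Hessian $D^\top D+2A_0^\top A_0+O(\lambda)$. This proves (i).

For (ii), let $\tau=\kappa_q(\lambda/\alpha)^{1/(2-q)}$, so that $\lambda=o(\tau)$, and define
\[
\Phi_k=\mu\|x^k-x_\lambda\|^2+\alpha\|A(x^k-x_\lambda)\|^2+\alpha^{-1}\|p^k-p_\lambda\|^2 .
\]
For small $\lambda$ we have $\Phi_0=O(\lambda^2)\le\alpha\tau^2/8$. Suppose that $\Phi_k\le\alpha\tau^2/8$. Then $t^k=Ax^k+p^k/\alpha$ satisfies $\|t^k-Ax^*\|\le\tau/2+O(\lambda)<\tau$. By Lemma \ref{thr}, $y^{k+1}$ vanishes outside $S$ and is entrywise within $2\tau$ of $Ax^*$. Write
\[
X=x^k-x_\lambda,\quad X'=x^{k+1}-x_\lambda,\quad Y=y^{k+1}-y_\lambda,\quad P'=p^{k+1}-p_\lambda,\quad \tilde P=P'-\alpha A(X'-X).
\]
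The optimality conditions for \eqref{A1} and \eqref{A2} are
\begin{align}\label{opt}
1_S\tilde P=\lambda\big(\nabla\Psi(y^{k+1})-\nabla\Psi(y_\lambda)\big),\qquad D^\top DX'+A^\top P'+\mu(X'-X)=0 .
\end{align}
Expanding the squares, and using the second of these and $p^{k+1}-p^k=\alpha(AX'-Y)$, we get
\[
\Phi_k-\Phi_{k+1}=\mu\|X'-X\|^2+\alpha\|Y-AX\|^2+2\|DX'\|^2+2\langle\tilde P,Y\rangle .
\]
The first three terms form a positive definite quadratic form in $(X,X',Y)$ for $Y$ supported in $S$, because $D$ is injective on $V$. By \eqref{opt}, the last term is at least $-C\lambda\|Y\|^2$. So for small $\lambda$,
\begin{align}\label{dec}
\Phi_k-\Phi_{k+1}\ge c(\|X\|^2+\|X'\|^2+\|Y\|^2).
\end{align}
In particular $\Phi_k\le\alpha\tau^2/8$ for all $k$.

Both $p^{k+1}$ and $p_\lambda$ lie in the sum of the range of $A$ and the space of vectors supported in $S$. On this subspace $\|A^\top p\|+\|1_Sp\|$ is a norm. Hence \eqref{opt} gives $\|P'\|\le C(\|X\|+\|X'\|+\|Y\|)$. With \eqref{dec} we obtain $\Phi_{k+1}\le C(\Phi_k-\Phi_{k+1})$. Thus $\Phi_k$ tends to zero linearly, and by \eqref{dec} so does $y^k-y_\lambda$.
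\end{proof}

\section{A demonstration example}

Consider the example of \cite{wxx}, where $d=r=1$, $q=1/2$ and $D$ is Gaussian. The schedule \eqref{par} becomes $\alpha_k=2^{9k/4}\alpha_0$ and $\mu_k=2^{k/4}\alpha_0$, and $Cs\log^2n$ measurements suffice. One might expect that the method succeeds by finding a global minimizer of \eqref{p1}. The following example shows that this is not the reason. For $q=r=1$ it is a version of the obstruction found in \cite{cx}.

\begin{proposition}\label{glob}
Let $d=1$ and $0<q\le1$. Let $A$ be the first difference with free boundary, or the periodic difference of order $r$. Let $x^*$ be a coordinate vector, let $b=Dx^*$, and let $D$ have independent $\mathcal N(0,1/m)$ entries. There is $c=c(q,r)>0$ such that, if
\[
m\le c\,n^{\frac{q(2r-1)}{2+2q(r-1)}},
\]
then with probability at least $1-2\mathrm e^{-m/8}$, every global minimizer $x$ of $F_\lambda$, for every $\lambda>0$, satisfies $\|x-x^*\|\ge2^{-r-1}$.
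\end{proposition}

\begin{proof}
Let $L=\lfloor n/(4mr)\rfloor$. For small $c$ we have $L\ge n/(8mr)$ and $L\ge1$. Let $v$ be the $r$-fold convolution of the indicator of $L$ consecutive points. It is supported on at most $rL$ points and its entries sum to $L^r$, so $\|v\|\ge L^{r-1/2}/\sqrt r$. The nonzero entries of its $r$th difference are $\pm\binom rj$, so $\|Av\|_q^q\le2^r$.

Let the columns of $U$ be $4m$ translates of $v/\|v\|$ with disjoint supports. Then $DU$ is an $m\times4m$ matrix with independent $\mathcal N(0,1/m)$ entries. Its smallest singular value is at least $1-t$ with probability at least $1-\mathrm e^{-mt^2/2}$ \cite{ds}, and we take $t=1/2$. Also $\|b\|\le2$ with probability at least $1-\mathrm e^{-m/2}$. On both events there is $z$ with $DUz=b$ and $\|z\|\le4$. By subadditivity and H\"older's inequality,
\[
\|AUz\|_q^q\le Cm^{1-q/2}L^{-q(r-1/2)}\le Cm^{1+q(r-1)}n^{-q(r-1/2)}<1/2
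\]
for small $c$. Hence $F_\lambda(Uz)<\lambda/2$. On the other hand $\|A\|\le2^r$ and $\|Ax^*\|_\infty\ge1$. So $\|x-x^*\|<2^{-r-1}$ implies $\|Ax\|_\infty\ge1/2$, and then $F_\lambda(x)\ge\lambda/2$.
\end{proof}

For $r=1$, $q=1/2$ and $C\log^2n\le m\le cn^{1/4}$, with high probability the restarted BADMM recovers the spike while no global minimizer comes near it. For small $\lambda$, the limit in Theorem \ref{T4} is then a local minimizer that is not global.

The example also separates the roles of the schedule and of nonconvexity. Theorem \ref{T1} includes $q=1$, so it is the schedule that finds the signal. For $q=1$, however, every stationary point is a global minimizer, and in this example none is close to $x^*$. For $q<1$ there is a stationary point close to $x^*$, and it attracts the iteration once the parameters are held constant.

\section{Conclusion}

We have shown that BADMM with entrywise $\ell_q$ thresholding, a geometric penalty schedule and restarts recovers all gradient-sparse signals and images from a number of random measurements that is optimal up to logarithmic factors. With exact data, each halving of the error bound takes $O(\log n)$ iterations. The same proof covers periodic elliptic operators of higher order.

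Our bounds exceed the measurement count of the graph-cut method \cite{xf} by logarithmic factors, and we have not optimized the constants. The proof uses the restarts and the large proximal weight, so it does not give global recovery for BADMM with constant parameters throughout. The range $d>2r$, which contains the gradient in three dimensions, remains open.

\begin{thebibliography}{99}

\bibitem{wxx} F. Wang, Z. Xu and H.-K. Xu, ``Convergence of Bregman alternating direction method with multipliers for nonconvex composite problems,'' arXiv:1410.8625, 2014.

\bibitem{cha} R. Chartrand, ``Fast algorithms for nonconvex compressive sensing: MRI reconstruction from very few data,'' in \emph{Proc. IEEE Int. Symp. Biomedical Imaging}, 2009.

\bibitem{xc} Z. Xu, X. Chang, F. Xu and H. Zhang, ``$L_{1/2}$ regularization: a thresholding representation theory and a fast solver,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 23, 2012.

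\bibitem{lp} G. Li and T. K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol. 25, 2015.

\bibitem{hlr} M. Hong, Z.-Q. Luo and M. Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol. 26, 2016.

\bibitem{wyz} Y. Wang, W. Yin and J. Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol. 78, 2019.

\bibitem{tp} A. Themelis and P. Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results,'' \emph{SIAM J. Optim.}, vol. 30, 2020.

\bibitem{xyl} X. Xie, L. Yang and Q. Li, ``Local convergence analysis of ADMM for nonconvex composite optimization,'' arXiv:2603.20751, 2026.

\bibitem{bs} R. F. Barber and E. Y. Sidky, ``Convergence for nonconvex ADMM, with applications to CT imaging,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.

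\bibitem{nw} D. Needell and R. Ward, ``Stable image reconstruction using total variation minimization,'' \emph{SIAM J. Imaging Sci.}, vol. 6, 2013.

\bibitem{kw} F. Krahmer and R. Ward, ``Stable and robust sampling strategies for compressive imaging,'' \emph{IEEE Trans. Image Process.}, vol. 23, 2014. Theorem numbers refer to arXiv:1210.2380.

\bibitem{cx} J.-F. Cai and W. Xu, ``Guarantees of total variation minimization for signal recovery,'' \emph{Inf. Inference}, vol. 4, 2015.

\bibitem{gms} M. Genzel, M. M\"arz and R. Seidel, ``Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery,'' \emph{Inf. Inference}, vol. 11, 2022.

\bibitem{gir} R. Giryes, S. Nam, M. Elad, R. Gribonval and M. E. Davies, ``Greedy-like algorithms for the cosparse analysis model,'' \emph{Linear Algebra Appl.}, vol. 441, 2014.

\bibitem{xf} S. Xu and Z. Fan, ``Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements,'' \emph{J. R. Stat. Soc. Ser. B}, vol. 83, 2021.

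\bibitem{wyyz} Y. Wang, J. Yang, W. Yin and Y. Zhang, ``A new alternating minimization algorithm for total variation image reconstruction,'' \emph{SIAM J. Imaging Sci.}, vol. 1, 2008.

\bibitem{xlxj} L. Xu, C. Lu, Y. Xu and J. Jia, ``Image smoothing via $L_0$ gradient minimization,'' \emph{ACM Trans. Graph.}, vol. 30, 2011.

\bibitem{swd} M. Storath, A. Weinmann and L. Demaret, ``Jump-sparse and sparse recovery using Potts functionals,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.

\bibitem{bd} T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 27, 2009.

\bibitem{ste} G. Steidl, J. Weickert, T. Brox, P. Mr\'azek and M. Welk, ``On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs,'' \emph{SIAM J. Numer. Anal.}, vol. 42, 2004.

\bibitem{ct} J. M. Combes and L. Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Comm. Math. Phys.}, vol. 34, 1973.

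\bibitem{lmpv} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017.

\bibitem{hy} B. He and X. Yuan, ``On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method,'' \emph{SIAM J. Numer. Anal.}, vol. 50, 2012.

\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. I, North-Holland, 2001.

\end{thebibliography}
\end{document}
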